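# A RATE DICHOTOMY FOR PARTIALLY ASYNCHRONOUS MINIMIZATION OF SMOOTH CONVEX COSTS, WITH APPLICATION TO NETWORKS WITH GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconstrained minimization of a convex function with Lipschitz gradient by partially asynchronous, under-relaxed coordinate steps is studied, with stepsizes that are not reduced as the delay bound grows. Exactly one of two cases occurs. In the first, after a linear term is added to the cost, every sufficiently small constant stepsize fails for some bounded delays and initial data. In the second, every run, under every delay bound, satisfies the descent inequality of the synchronous gradient method, up to an initial error term and a constant factor. The constant is not explicit, but it depends only on the dimension, the delay bound, and the relaxation margin. In this case the cost error and the gradient are $O(1/t)$ on runs that stay within a bounded distance of the optimal set, and for strongly convex costs the running time is linear in the condition number. No nonexpansiveness in a maximum norm is required. The second case includes (i) sums of convex functions of two variables and submodular convex functions, and (ii) duals of network flow problems with arbitrary gains and strongly convex arc costs. In (ii) the prices converge whenever optimal prices exist, and this can fail if a column of the constraint matrix has three nonzero entries.

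**Key words.** asynchronous algorithms, gradient methods, rate of convergence, generalized networks, submodular functions, stationary processes

**AMS(MOS) subject classifications.** 49, 65, 90

## 1. Introduction

This paper concerns the speed of asynchronous minimization methods that work for every bound on the communication delays. We identify the smooth convex costs for which under-relaxed coordinate steps have this property, whatever linear term is added to the cost. We then show that for all such costs the rates of convergence are of the same order as for the synchronous gradient method.

Let $q:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $\|\cdot\|$ be the Euclidean norm. Unless stated otherwise, we assume

$$\|\nabla q(x)-\nabla q(y)\|\le\|x-y\|,\qquad\forall x,y.\tag{1.1}$$

A cost whose gradient has Lipschitz constant $L$ is first divided by $L$.

Processor $i$ controls $x_i$ and updates it at the times in a set $\mathcal T_i$, using a possibly outdated *view*

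$$y^i(t)=\big(x_1(\tau_{i1}(t)),\dots,x_n(\tau_{in}(t))\big).$$

For $t\ge0$,

$$x_i(t+1)=\begin{cases}x_i(t)-a_i(t)\nabla_iq(y^i(t))&\text{if }t\in\mathcal T_i,\\ x_i(t)&\text{otherwise.}\end{cases}\tag{1.2}$$

Fix an integer $B\ge1$ and a number $\gamma\in(0,1/2]$. The initial values $x(1-B),\dots,x(0)$ are arbitrary. The timing model is that of Tseng, Bertsekas, and Tsitsiklis [14].

*Assumption A* (Partial asynchronism). For all $i,j$ and $t\in\mathcal T_i$:

(a) $t-B<\tau_{ij}(t)\le t$.

(b) Any $B$ consecutive nonnegative times include an element of $\mathcal T_i$.

(c) $\tau_{ii}(t)=t$.

*Assumption B* (Under-relaxation). Let $t\in\mathcal T_i$, let $y=y^i(t)$, and let $\hat y$ be $y$ with its $i$th coordinate replaced by $x_i(t+1)$. Then

$$\gamma\le a_i(t)\le1/\gamma,\qquad \nabla_iq(\hat y)\,\nabla_iq(y)\ge\gamma\,(\nabla_iq(y))^2.$$

A sequence satisfying (1.2) and Assumptions A and B is called a *run*. Runs from other initial times are defined in the same way.

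Assumption B holds for the gradient method with stepsizes in $[\gamma,1-\gamma]$. It also holds if each processor moves a fraction $\beta\in(0,1)$ of the way to the minimum along its coordinate, provided that $q$ is $\sigma$-strongly convex in each single coordinate; take $\gamma=\min\{\beta,\sigma(1-\beta)\}$. No relation between $\gamma$ and $B$ is imposed.

Earlier work on arbitrary bounded delays follows two main lines. In the first, the stepsize is made small relative to the delays, so that the outdated information is a small perturbation [3, §7.5], [8], [13]. In the second, the stepsize is unrelated to the delays, and the iteration is controlled by a maximum norm or by nested boxes. This line goes back to [4] and [2], and rates for pseudo-contractions are given in [7]. The closest work to ours is [14], which proves convergence for every $B$ for a class of mappings that are only nonexpansive in the maximum norm. It covers network flow problems with gains $\pm1$, but its general theorem gives no rate. Delay-independent stepsizes for consensus optimization are obtained in [15].

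Our main result (Proposition 2.1) gives the kind of estimate found in the first line, with the stepsizes of the second. It needs only a qualitative condition on the partial derivatives of $q$, and its constant is the same for all costs that satisfy the condition. Rates are derived in §3. In §4 we show that the condition is necessary. In §§5 and 6 we verify it for several classes of costs, including some for which no weighted maximum norm makes the iteration nonexpansive.

## 2. A general descent theorem

A *box* is a set $Q=[l_1,u_1]\times\dots\times[l_n,u_n]$ with finite $l_i\le u_i$. Side $i$ is *proper* if $l_i<u_i$. Its upper and lower *faces* are

$$Q_i^+=\{y\in Q\mid y_i=u_i\},\qquad Q_i^-=\{y\in Q\mid y_i=l_i\}.$$

We set

$$\Delta_i(Q)=\min_{y\in Q_i^+}\nabla_iq(y)-\max_{y\in Q_i^-}\nabla_iq(y).$$

*Assumption C.* Every box other than a single point has a proper side $i$ with $\Delta_i(Q)\ge0$.

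If we compared two opposite corners instead of whole faces, we would obtain the definition of a $P_0$-function [12]. Assumption C also resembles a nonstrict form of the small-gain condition in [6]. It is unaffected by adding a linear function to $q$, and by translating, rescaling, or reversing the coordinate axes.

Call $Q_i^+$ *leaky* if $\nabla_iq<0$ at one of its points, and call $Q_i^-$ *leaky* if $\nabla_iq>0$ at one of its points. If both are leaky, then $\Delta_i(Q)<0$.

LEMMA 2.1. *Let a box $Q$ contain the points $x(t-B+1),\dots,x(t+1)$ of a run. If $x_i(t)<x_i(t+1)=u_i$, then $Q_i^+$ is leaky. If $x_i(t)>x_i(t+1)=l_i$, then $Q_i^-$ is leaky.*

*Proof.* In the first case $\nabla_iq(y^i(t))<0$. By Assumption B, $\nabla_iq(\hat y)<0$, and $\hat y\in Q_i^+$. The second case is symmetric. $\square$

We measure the activity of a run at time $t$ by

$$m(t)=\|\nabla q(x(t))\|+\sum_{s=t-B+1}^{t-1}\|x(s+1)-x(s)\|.\tag{2.1}$$

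The sum bounds $\|y^i(t)-x(t)\|$, so $|\nabla_iq(y^i(t))|\le m(t)$. Hence $\|x(t+1)-x(t)\|\le\sqrt n\,m(t)/\gamma$. With $K=1+2\sqrt n/\gamma$, it follows from (1.1) that

$$\|x(t+1)-x(t)\|\le Km(t),\qquad m(t+1)\le Km(t),\qquad|q(x(t+1))-q(x(t))|\le K^2m(t)^2.\tag{2.2}$$

PROPOSITION 2.1. *There is a constant $C\ge1$, depending only on $n$, $B$, and $\gamma$, with the following property. If $q$ is convex and satisfies* (1.1) *and Assumption* C, *then every run satisfies*

$$q(x(T))+\frac1C\sum_{t=s}^{T-1}m(t)^2\le q(x(s))+C\,m(s)^2,\qquad\forall\,T\ge s\ge0.\tag{2.3}$$

Individual steps may increase the cost, so the proof is indirect. From a sequence of counterexamples we construct a stationary random run whose mean change of cost is nonnegative. We then show that a stationary run must drift in a direction along which $q$ is affine, and that this direction is strictly downhill.

*Proof.* We first set up a space in which limits can be taken. Let $\Omega$ be the set of pairs $\omega=(q,x)$ in which $q$ is convex and satisfies (1.1), $q(0)=0$, and $x:\mathbb Z\to\mathbb R^n$ is a sequence with $x(0)=0$. Give $\Omega$ the topology of locally uniform convergence of $\nabla q$ and pointwise convergence of $x$. It is a Polish space. By the Arzelà–Ascoli theorem, a subset on which $\nabla q(0)$ and each $x(t)$ are bounded is relatively compact.

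Define the shift and, for $\lambda>0$, the scaling

$$\theta\omega=\big(q(\cdot+x(1))-q(x(1)),\ x(\cdot+1)-x(1)\big),\qquad\lambda\omega=\big(\lambda^2q(\cdot/\lambda),\ \lambda x\big).$$

These are commuting homeomorphisms. Let $m(\omega)$ be the value of (2.1) at $t=0$, and let $d(\omega)=q(x(1))$. Both functions are continuous, and they are homogeneous of degrees one and two, respectively.

For $j\ge0$, let $\Omega_j$ be the set of pairs for which $q$ satisfies Assumption C and $x$ is a run from time $-j$ on. This set is invariant under scaling. It is also closed. Indeed, a box that violates Assumption C for one function does so for all nearby functions. Moreover, at each time there are finitely many patterns of updates and delays, and the stepsizes lie in a compact interval. Along a diagonal subsequence, therefore, (1.2) and Assumptions A and B pass to the limit. Put $\Omega_\infty=\bigcap_j\Omega_j$.

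We need three lemmas. The first says that a run cannot start from rest in the infinite past.

LEMMA 2.2. *If $\omega\in\Omega_\infty$ and $m(\omega)>0$, then*

$$\mu(\omega):=\liminf_{t\to-\infty}m(\theta^t\omega)>0.$$

*Proof.* Let $J$ be the set of $i$ for which $x_i$ is not constant on $t\le0$. If $J$ were empty, every processor would update at the point $x(0)$ without moving, and we would have $m(\omega)=0$. So $J\neq\emptyset$.

Suppose that $m(s_k)\to0$ with $s_k\to-\infty$. Then $\nabla q(x(s_k))\to0$, and the diameter of $\{x(s_k-B+1),\dots,x(s_k)\}$ tends to zero. Passing to a subsequence, let $x_i(s_k)\to p_i\in[-\infty,\infty]$ for every $i$. Let $U_i$ and $L_i$ be the supremum and infimum of $x_i(t)$ over $t\le0$.

Fix a large $k_0$, and let $Q$ be the smallest box containing $x(t)$ for $s_{k_0}-B<t\le0$. Its proper sides are those in $J$. If $p_i<U_i$, then for large $k_0$ the level $u_i$ exceeds both $p_i$ and the first $B$ values of $x_i$ in this time interval. It is therefore reached by an upward step, and $Q_i^+$ is leaky by Lemma 2.1. The same reasoning applies when $p_i>L_i$. Thus each $i\in J$ falls under one of three cases:

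(i) $l_i<p_i<u_i$, and both faces are leaky.

(ii) $p_i=U_i\ge u_i$, and $Q_i^-$ is leaky.

(iii) $p_i=L_i\le l_i$, and $Q_i^+$ is leaky.

Set $z_i^k=\max\{x_i(s_k),u_i\}$ in case (ii), $z_i^k=\min\{x_i(s_k),l_i\}$ in case (iii), and $z_i^k=x_i(s_k)$ for all other $i$. Then $z^k-x(s_k)\to0$, so $\nabla q(z^k)\to0$ by (1.1).

Let $Q^k$ be the smallest box containing $Q$ and $z^k$. Its proper sides are again those in $J$. For large $k$, each leaky face listed above is contained in the corresponding face of $Q^k$. In cases (ii) and (iii), the opposite face of $Q^k$ contains $z^k$. Hence there is $\varepsilon>0$, independent of $k$, such that

$$\Delta_i(Q^k)\le-\varepsilon+\|\nabla q(z^k)\|,\qquad\forall i\in J.$$

For large $k$ this contradicts Assumption C. $\square$

LEMMA 2.3. *Let $q$ satisfy Assumption* C, *and suppose that $v^T\nabla q$ is constant for some $v\ge0$. Let $J=\{i\mid v_i>0\}$. Then, for each $i\in J$, the function $\nabla_iq$ is nonincreasing in every coordinate $j\ne i$.*

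*Proof.* The Lipschitz mapping $\nabla q$ has a symmetric derivative $H$ at almost every point $x$. At such a point, define $M$ by $M_{ii}=H_{ii}$ and $M_{ij}=-|H_{ij}|$ for $j\ne i$. By the Perron–Frobenius theorem, the least eigenvalue $\lambda$ of $M$ has an eigenvector $w\ge0$. For the box with corners $x\pm\varepsilon w$,

$$\Delta_i=2\varepsilon(Mw)_i+o(\varepsilon)=2\varepsilon\lambda w_i+o(\varepsilon).$$

Assumption C therefore gives $\lambda\ge0$, so $M$ is nonnegative definite.

Since $Hv=0$, we have $0=v^THv\ge v^TMv\ge0$. Thus $Mv=0$ and $(H-M)v=0$. The entries of $H-M$ are nonnegative, so $H_{ji}=-|H_{ji}|$ whenever $i\in J$ and $j\neq i$. By symmetry, $H_{ij}\le0$. A Lipschitz function whose $j$th partial derivative is nonpositive almost everywhere is nonincreasing in $x_j$. $\square$

LEMMA 2.4. *Let $P$ be a $\theta$-invariant, ergodic probability measure on $\Omega_\infty$ with $m>0$ almost surely and $\int m^2\,dP<\infty$. Then $\int d\,dP<0$.*

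*Proof.* By (2.2), the means $v=\int x(1)\,dP$ and $\kappa=\int d\,dP$ exist. Birkhoff's ergodic theorem, applied to $\theta$ and $\theta^{-1}$, shows that almost surely

$$x(t)/t\to v,\qquad q(x(t))/t\to\kappa\qquad\text{as }t\to\pm\infty.$$

For every $z$, convexity gives $q(x(t))\ge q(z)+\nabla q(z)^T(x(t)-z)$. Divide by $|t|$, and let $t\to+\infty$ and then $t\to-\infty$. We obtain, almost surely,

$$v^T\nabla q(z)=\kappa,\qquad\forall z\in\mathbb R^n.\tag{2.4}$$

Suppose first that $v\ne0$. After reversing axes, we may assume $v\ge0$. Let $Q$ be the smallest box containing $x(1-B),\dots,x(T)$, and let $u$ be its upper corner. For large $T$, Lemma 2.1 shows that $Q_i^+$ is leaky whenever $v_i>0$. By Lemma 2.3, $\nabla_iq(u)<0$ for these $i$. Taking $z=u$ in (2.4) gives $\kappa<0$.

It remains to exclude $v=0$. Suppose that $v=0$, and let $J$ be the set of $i$ with $P(x_i(1)\ne0)>0$. Almost surely, the coordinates outside $J$ are constant, and those in $J$ change at infinitely many positive times. Since $m>0$, the set $J$ is nonempty.

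Fix $i\in J$. We claim that the event $A=\{x_i(t)<0\text{ for all }t>0\}$ has probability zero; this is a standard type of recurrence property (cf. [11]). Otherwise, $\theta^t\omega\in A$ at infinitely many positive times $t_1<t_2<\cdots$. For $\omega\in A$, let $D(\omega)=-x_i(t_1)>0$, and let $D=0$ outside $A$. Then

$$x_i(t_1)-x_i(t_k)=\sum_{t=t_1}^{t_k-1}D(\theta^t\omega).$$

By the ergodic theorem applied to $\min\{D,1\}$, the right side grows at least linearly in $t_k$. This contradicts $v_i=0$ and proves the claim.

Consequently, almost surely, every value of $x_i$ is equaled or exceeded at arbitrarily late times. Let $c=\max\{x_i(1-B),\dots,x_i(0)\}$. Either $x_i$ later exceeds $c$, or it stays at most $c$, leaves $c$, and returns to it. In both cases, for all large $T$, the maximum of $x_i$ over $[1-B,T]$ is reached by an upward step at a time in $[0,T)$. The corresponding statement holds for the minimum.

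For large $T$, the smallest box containing $x(1-B),\dots,x(T)$ thus has two leaky faces on each proper side. This contradicts Assumption C. $\square$

We return to (2.3). Since a run is also a run from any later time, we may take $s=0$. Suppose that no constant works. Then for each integer $k\ge1$ there is a run that violates (2.3) with $C=k$ at some time $T_k$. Translate it and extend it arbitrarily to earlier times, so that it becomes an element $\omega_k\in\Omega_0$. Put

$$m_k(t)=m(\theta^t\omega_k),\qquad S_k=\sum_{t=0}^{T_k-1}m_k(t)^2.$$

The violation and (2.2) give

$$K^2S_k\ge\sum_{t=0}^{T_k-1}d(\theta^t\omega_k)>k\,m_k(0)^2-S_k/k.\tag{2.5}$$

In particular, $S_k>0$ and $m_k(0)^2/S_k\to0$.

*Step 1: a limit measure.* Let $P_k$ put mass $m_k(t)^2/S_k$ at the point $\theta^t\omega_k/m_k(t)$, for each $t\in[0,T_k)$ with $m_k(t)>0$. This is a probability measure on the closed set $\Omega_0\cap\{m=1\}$.

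Fix $j$. By (2.2), the atoms with $t<j$ have total mass at most $jK^{2j}m_k(0)^2/S_k$, which tends to zero. The other atoms lie in $\Omega_j$, and the integral of $m(\theta^{-j}\omega)^2$ over them is at most

$$\frac1{S_k}\sum_{t=j}^{T_k-1}m_k(t-j)^2\le1.$$

Together with (2.2), this shows that the laws of each increment $x(t+1)-x(t)$, $t\in\mathbb Z$, are tight. Also $\|\nabla q(0)\|\le1$ on the support of $P_k$. Hence $\{P_k\}$ is tight, and by Prokhorov's theorem a subsequence converges weakly to a probability measure $P$.

Since the sets $\Omega_j$ are closed, $P$ is carried by $\Omega_\infty\cap\{m=1\}$. Moreover,

$$\int m(\theta^{-j}\omega)^2\,dP\le1\quad\forall j\ge0,\qquad\int d\,dP\ge0.\tag{2.6}$$

The first inequality follows by truncating the integrand. The second follows from (2.5), because $|d|\le K^2$ on $\Omega_0\cap\{m=1\}$.

*Step 2: the effect of the shift.* We claim that

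$$\int F(\theta\omega)\,dP\ge\int F(\omega)\,dP\tag{2.7}$$

for every Borel function $F\ge0$ with $F(\lambda\omega)=\lambda^2F(\omega)$. (A related identity is the time-change formula for tail processes in [1].)

First take $F(\omega)=m(\omega)^2f(\omega/m(\omega))$, where $f\ge0$ is bounded and continuous on $\{m=1\}$, and $F=0$ where $m=0$. Then $F$ and $F\circ\theta$ are continuous, and they are bounded on $\Omega_0\cap\{m=1\}$. Since $m_k(t)=0$ implies $m_k(t+1)=0$, the sum defining the following integral telescopes:

$$\int(F\circ\theta-F)\,dP_k=\frac{F(\theta^{T_k}\omega_k)-F(\omega_k)}{S_k}\ge-\frac{m_k(0)^2}{S_k}\sup f.$$

Passing to the limit gives (2.7) for this $F$.

As functions of $f$, both sides of (2.7) are integrals against finite Borel measures. The inequality therefore extends to all Borel $f\ge0$. Finally, allowing $F$ to be positive where $m=0$ can only increase the left side, and it does not change the right side. This proves the claim.

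*Step 3: a stationary run.* The function $\mu$ of Lemma 2.2 is shift invariant and homogeneous of degree one. It is positive $P$-almost surely by that lemma, and $\int\mu^2\,dP\le1$ by (2.6) and Fatou's lemma. Hence

$$P'(A)=\int\mu(\omega)^2\,\mathbf 1_A\big(\omega/\mu(\omega)\big)\,dP$$

defines a finite nonzero measure, carried by $\Omega_\infty\cap\{m>0\}$.

The integrand, taken to be zero where $\mu$ is $0$ or $\infty$, is homogeneous of degree two. So (2.7) gives $P'(\theta^{-1}A)\ge P'(A)$. Applying this also to the complement of $A$ shows that $P'$ is $\theta$-invariant. By homogeneity and (2.6),

$$\int m^2\,dP'=1,\qquad\int d\,dP'=\int d\,dP\ge0.$$

An invariant probability measure on a Polish space is a mixture of ergodic invariant probability measures [10]. Apply this to the normalization of $P'$. Almost every ergodic component satisfies the hypotheses of Lemma 2.4, so $\int d\,dP'<0$. This contradiction proves Proposition 2.1. $\square$

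The constant must grow exponentially with $B$, as a familiar two-processor example shows (cf. [3, Chap. 7]). Take $q(x)=(x_1-x_2)^2/4$, unit stepsizes, $\gamma=1/2$, and all initial values equal to $(1,0)$. Let both processors update at all times, using the other's value from the latest multiple of $B$. Every $B$ steps, $x_1-x_2$ is multiplied by $-(1-2^{1-B})$. Thus $\sum_tm(t)^2\ge2^{B-3}$, and (2.3) forces $C^2\ge2^{B-3}$.

## 3. Rates of convergence

Let $q^*=\inf q$, and let $X^*$ be the set of minimizers of $q$.

PROPOSITION 3.1. *There is a constant $C'$, depending only on $n$, $B$, and $\gamma$, such that the following hold for every run under the hypotheses of Proposition* 2.1.

(a) *$q(x(t))\to q^*$, even if $X^*$ is empty or $q^*=-\infty$.*

(b) *$m(t)\le C'm(s)$ for all $t\ge s\ge0$.*

(c) *If $m(0)\le R$ and every $x(t)$, $t\ge0$, is within distance $R$ of $X^*$, then*

$$\|\nabla q(x(t))\|\le m(t)\le\frac{C'R}t,\qquad q(x(t))-q^*\le\frac{C'R^2}t,\qquad\forall t\ge1.$$

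(d) *If $\|\nabla q(x(t))\|^2\ge\sigma\,(q(x(t))-q^*)$ for all $t\ge 0$, where $0<\sigma\le1$, then*

$$m(t)\le C'e^{-\sigma t/C'}m(0),$$

*and $x(t)$ converges geometrically to a minimizer.*

A finite $R$ exists in (c) whenever $X^*$ is nonempty and bounded, because (2.3) confines the run to a level set of $q$. Part (d) applies to $\sigma$-strongly convex costs, so their running time is linear in the condition number $1/\sigma$.

*Proof.* (a) If $\sum_tm(t)^2=\infty$, then $q(x(t))\to-\infty$ by (2.3). Otherwise $q(x(t))$ converges by (2.2), $\|x(t)\|=O(\sqrt t)$ by the Cauchy–Schwarz inequality, and $\liminf\sqrt t\,m(t)=0$. For any $z$, we have $q(x(t))-q(z)\le m(t)\|x(t)-z\|$. The limit of $q(x(t))$ is therefore at most $q(z)$.

(b) Let $A=12CK^2$. Suppose that $s<T$, $m(T)>0$, and $m(s)\le A^{-k}m(T)$. It suffices to bound $k$ in terms of $n$, $C$, and $K$.

For $j=1,\dots,k$, let $\lambda_j=A^{-j}m(T)$, and let $t_j$ be the last time in $[s,T)$ with $m(t_j)\le\lambda_j$. Put

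$$g_j=\nabla q(x(t_j)),\qquad D_j=x(T)-x(t_j),\qquad S_j=\sum_{t=t_j}^{T-1}m(t)^2.$$

By (2.2), $m(t)\ge\lambda_j/K$ on $[t_j,T]$, and $S_j\ge m(T)^2/K^2$. Hence

$$\|g_j\|\le\lambda_j,\qquad\|D_j\|\le K^2S_j/\lambda_j.\tag{3.1}$$

Convexity and (2.3) give

$$-g_j^TD_j\ge q(x(t_j))-q(x(T))\ge S_j/C-C\lambda_j^2\ge S_j/(2C).$$

Now let $i<j$, so that $\lambda_i\ge A\lambda_j$ and $S_i\le S_j$. Monotonicity of $\nabla q$ gives $(g_i-g_j)^T(D_j-D_i)\ge0$. By (3.1),

$$g_i^TD_j\ge g_i^TD_i+g_j^TD_j-g_j^TD_i\ge-3K^2S_j.$$

Combining the last two displays, we obtain

$$\Big(\frac{g_i}{\lambda_i}-\frac{g_j}{\lambda_j}\Big)^TD_j\ge\frac{S_j}{4C\lambda_j}.$$

By (3.1), the $k$ points $g_j/\lambda_j$ of the unit ball are at mutual distances at least $1/(4CK^2)$. This bounds $k$.

(c) Below, $C_1,C_2$ depend only on $n,B,\gamma$. By (b) and (2.3),

$$(t-s)\,m(t)^2\le C_1\big(q(x(s))-q^*+m(s)^2\big),\qquad\forall t>s.\tag{3.2}$$

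We may assume $R>0$. Convexity gives $q(x(s))-q^*\le Rm(s)$, and (b) bounds $m(s)/R$. Thus $s\,m(2s)^2\le C_2Rm(s)$. The numbers $c_k=2^km(2^k)/R$ satisfy $c_0\le K$ and $c_{k+1}^2\le4C_2c_k$, so $c_k\le\max\{K,4C_2\}$. Part (b) extends the bound on $m$ from powers of two to all $t\ge1$. The cost bound follows from $q(x(t))-q^*\le Rm(t)$.

(d) Here (3.2) gives $(t-s)m(t)^2\le2C_1m(s)^2/\sigma$. So $m$ is at least halved in every $\lceil8C_1/\sigma\rceil$ steps, and (b) covers the intermediate times. Convergence of $x(t)$ follows from (2.2). $\square$

## 4. Necessity of Assumption C

We now show that a cost violating Assumption C cannot be rescued by a small stepsize chosen independently of the delays.

PROPOSITION 4.1. *Let $q$ be convex and satisfy* (1.1), *but not Assumption* C. *Then there is $b\in\mathbb R^n$ with the following property. For every sufficiently small constant stepsize $a>0$, there are a delay bound $B$ and a bounded run for the cost $q(x)-b^Tx$ along which this cost does not tend to its infimum.*

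*Proof.* Among the boxes violating Assumption C, choose $Q$ with the most proper sides. If side $j$ is not proper, then $\nabla_jq$ is constant on $Q$. Otherwise $\Delta_j(Q)<0$, and thickening that side slightly would give a violating box with one more proper side. Let $b_j$ be this constant. For a proper side $i$, choose $b_i$ strictly between $\min_{Q_i^+}\nabla_iq$ and $\max_{Q_i^-}\nabla_iq$.

Replace $q$ by $q-b^Tx$. There are then $\varepsilon>0$ and, for each proper side $i$, points $\alpha^i\in Q_i^+$ and $\beta^i\in Q_i^-$ with

$$\nabla_iq(\alpha^i)\le-2\varepsilon,\qquad\nabla_iq(\beta^i)\ge2\varepsilon.$$

Let $z$ be one of the points $\alpha^i$. Put $\eta=a\max_Q\|\nabla q\|$. Take $a\le1/2$ so small that $\sqrt n\,\eta\le\varepsilon$ and every proper side is longer than $2\eta$.

Suppose that the view $y\in Q$ of processor $i$ is within $\eta$ of $\alpha^i$ in each coordinate $j\ne i$. Since $\nabla_iq$ is nondecreasing in $x_i$, we have $\nabla_iq(y)\le-\varepsilon$. So $x_i$ moves up by an amount in $[a\varepsilon,\eta]$. Views near $\beta^i$ move it down in the same way.

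With such views available, processor $i$ can perform the following *sweep*. It moves up while $x_i\le u_i-\eta$, then down while $x_i\ge l_i+\eta$, and then up while $x_i<z_i-\eta$. A sweep stays in $[l_i,u_i]$, passes within $\eta$ of every point of that interval, and ends within $\eta$ of $z_i$. It takes at least one and at most $N$ steps, for a fixed $N$.

Divide time into rounds of length $N$, and let $B=2N$. In each round, every processor with a proper side performs one sweep and then idles. It takes its views from the values of the preceding round. For the first round, choose initial values $x(-N),\dots,x(0)$ in $Q$ whose coordinates pass within $\eta$ of every point of the corresponding sides. The remaining processors update at all times with views in $Q$, and do not move.

This is a run with $\gamma=a$, and it stays in $Q$. At the end of every round, $\|x(t)-z\|\le\varepsilon$, so $\|\nabla q(x(t))\|\ge\varepsilon$. At these times $q(x(t))\ge q^*+\varepsilon^2/2$ by (1.1). Since $q$ is also bounded on $Q$, the cost does not tend to $q^*$. $\square$

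Propositions 2.1, 3.1(a), and 4.1 together give the dichotomy.

COROLLARY 4.1. *For a convex function $q$ satisfying* (1.1), *the following are equivalent.*

(i) *For all $b$, $B$, and $\gamma$, every run for $q(x)-b^Tx$ drives that cost to its infimum.*

(ii) *Assumption* C *holds.*

(iii) *For all $b$, $B$, and $\gamma$, every run for $q(x)-b^Tx$ satisfies* (2.3) *for that cost, with the constant $C(n,B,\gamma)$.*

## 5. Pairwise and submodular costs

Assumption C holds if the mapping $x\mapsto x-D\nabla q(x)$ is nonexpansive in the maximum norm for some positive diagonal matrix $D$. To see this, take a longest side $i$ of a box and compare the $i$th components of the images of a point of $Q_i^+$ and a point of $Q_i^-$. The next result gives a class defined without any norm.

A differentiable function is *submodular* if its $i$th partial derivative is nonincreasing in $x_j$ for all $j\ne i$.

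PROPOSITION 5.1. *Let $q$ be a finite sum of differentiable convex functions. Suppose that each term either depends on at most two coordinates, or becomes submodular when some axes are reversed. The reversed axes may differ from term to term. Then Assumption* C *holds. Condition* (1.1) *is not needed here.*

*Proof.* It suffices to show that, for every box $Q$,

$$\sum_i(u_i-l_i)\,\Delta_i(Q)\ge0.\tag{5.1}$$

Each $\Delta_i$ is superadditive in $q$, and (5.1) is unaffected by rescaling or reversing axes. We may therefore treat one term at a time.

If $q$ is submodular, then $\Delta_i(Q)=\nabla_iq(u)-\nabla_iq(l)$, and (5.1) follows from monotonicity of $\nabla q$.

Let $q$ depend on two coordinates. If at most one of the two sides is proper, (5.1) follows from convexity in one variable. Otherwise we may take $Q=[0,1]^2$. By continuity, it suffices to prove

$$\nabla_1q(E)-\nabla_1q(W)+\nabla_2q(N)-\nabla_2q(S)\ge0\tag{5.2}$$

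for points $E,W,N,S$ in the relative interiors of the right, left, top, and bottom edges.

Adding an affine function to $q$ does not change (5.2), and the vectors $E-W$ and $N-S$ are linearly independent. After exchanging the coordinates if necessary, we may thus assume

$$q(N)=q(S)=0,\qquad q(E)=q(W)=c\ge0.$$

After a reflection, we may also assume that $\delta=N_1-S_1\in[0,1)$.

The affine function $\ell(x)=x_1-S_1-\delta x_2$ vanishes at $N$ and $S$, and $\ell(E)>0>\ell(W)$. Put $\alpha=c/\ell(E)$ and $\beta=-c/\ell(W)$. By convexity, $q\le\alpha\ell$ on the triangle $NSE$ and $q\le-\beta\ell$ on the triangle $NSW$, with equality at the vertices.

Short moves to the left from $E$ and downward from $N$ stay in the first triangle. Short moves to the right from $W$ and upward from $S$ stay in the second. Comparing directional derivatives gives

$$\nabla_1q(E)\ge\alpha,\qquad\nabla_2q(N)\ge-\alpha\delta,\qquad\nabla_1q(W)\le-\beta,\qquad\nabla_2q(S)\le\beta\delta.$$

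The left side of (5.2) is therefore at least $(\alpha+\beta)(1-\delta)\ge0$. $\square$

For example, the terms may include $\log\sum_j\exp(c_jx_j+d_j)$ with coefficients $c_j$ of arbitrary signs and sizes. A simpler example is

$$q(x)=\max\{0,x_1-x_2\}^2+\max\{0,x_2-2x_1\}^2.$$

For this cost, nonexpansiveness of $x-D\nabla q(x)$ in a norm $\max_i|x_i|/w_i$ would require $w_2=w_1$ near $(1,0)$ and $w_2=2w_1$ near $(0,1)$. So no weighted maximum norm is available, although Propositions 2.1 and 3.1 apply after normalization.

## 6. Network flow problems with gains

Let $E=[e_{ik}]$ be a matrix with $n$ rows, let $s\in\mathbb R^n$, and consider the problem

$$\text{Minimize }\sum_k\phi_k(f_k)\qquad\text{subject to }Ef=s.\tag{6.1}$$

Each $\phi_k:\mathbb R\to(-\infty,\infty]$ is proper, lower semicontinuous, and strictly convex. Capacity constraints are included in $\phi_k$. With $g_k$ the conjugate of $\phi_k$, the dual problem is to minimize

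$$q(p)=\sum_kg_k\big((E^Tp)_k\big)-s^Tp$$

over price vectors $p\in\mathbb R^n$.

*Assumption D.*

(a) Each $g_k$ is real valued, and $q$ has a minimizer.

(b) Each column of $E$ has at most two nonzero entries.

Part (a) is the hypothesis of [14, §4]. It implies that each $g_k$ is continuously differentiable. The flows associated with $p$ are $f_k=g_k'((E^Tp)_k)$, and $\nabla q(p)=Ef-s$. Part (b) describes a network whose arcs have gains of arbitrary size and sign. By Proposition 5.1, it implies Assumption C. In this section we do not assume (1.1) unless we say so.

LEMMA 6.1. *Under Assumption* D, *there is a constant $\chi$, depending only on $E$, with the following property. For every minimizer $p^*$ and every $\rho>0$, there is a box $Q$ without leaky faces such that*

$$\{p\mid\|p-p^*\|_\infty\le\rho\}\subseteq Q\subseteq\{p\mid\|p-p^*\|_\infty\le\chi\rho\}.$$

The proof doubles the variables, as is done for two-variable inequalities in [9], and uses a sign-compatible decomposition, as in the proximity theorems of [5].

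*Proof.* Translate $p^*$ to the origin, and subtract from each $g_k$ its tangent at the optimum. Since $\nabla q(p^*)=0$, we obtain

$$q(p)=q^*+\sum_k\psi_k\big((E^Tp)_k\big),$$

where each $\psi_k$ is convex and $\psi_k\ge\psi_k(0)=0$.

To a vector $z=(z^+,z^-)\ge0$ in $\mathbb R^{2n}$, associate the box $Q=\prod_i[-z_i^-,z_i^+]$. Let $\overline\eta_{ik}(z)$ and $\underline\eta_{ik}(z)$ be the largest and smallest values of $e_{ik}p_i$ on $Q$. Both are linear in $z$. If column $k$ has its nonzero entries in rows $i$ and $j$, put

$$W_k(z)=\psi_k\big(\overline\eta_{ik}+\underline\eta_{jk}\big)+\psi_k\big(\underline\eta_{ik}+\overline\eta_{jk}\big).$$

Terms belonging to a missing entry are taken to be zero. Let $W=\sum_kW_k$. Since each $\psi_k'$ is nondecreasing, term-by-term comparison gives

$$\frac{\partial W}{\partial z_i^+}\le\nabla_iq\ \text{ on }Q_i^+,\qquad\frac{\partial W}{\partial z_i^-}\le-\nabla_iq\ \text{ on }Q_i^-.$$

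At a minimizer of $W$ over $\{z\ge\rho\mathbf 1\}$, all partial derivatives of $W$ are nonnegative. The corresponding box therefore has no leaky face.

It remains to find such a minimizer with $z\le\chi\rho\mathbf 1$. Write $W(z)=\sum_r\psi_{k(r)}(c_r^Tz)$, where the vectors $c_r$ depend only on $E$. For each sign vector $\sigma$, let

$$P_\sigma=\{z\ge\mathbf 1\mid\sigma_rc_r^Tz\ge0,\ \forall r\}.$$

Let $\chi$ be the largest coordinate of any vertex of these finitely many polyhedra.

Any $z\ge\rho\mathbf 1$ lies in some $\rho P_\sigma$. We can write $z=z'+z''$, where $z'$ is a convex combination of vertices of $\rho P_\sigma$ and $z''$ is in its recession cone. Each $c_r^Tz'$ then lies between $0$ and $c_r^Tz$, so $W(z')\le W(z)$. Hence the minimum is attained in the compact set $[\rho,\chi\rho]^{2n}$. $\square$

A box without leaky faces traps the iteration once it contains $B$ consecutive iterates. Indeed, an upward step has $\nabla_iq(\hat y)<0$. Since $\nabla_iq$ is nondecreasing in the $i$th coordinate and nonnegative on $Q_i^+$, the step ends below $u_i$. Downward steps are treated likewise. This argument and Lemma 2.1 use only the fact that each step moves against the partial derivative and preserves its strict sign.

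PROPOSITION 6.1. *Let Assumption* D *hold, and let the $\phi_k$ be strongly convex, so that $\nabla q$ has a Lipschitz constant $L>0$. Consider any run $p(t)$ for $q/L$, with associated flows $f(t)$. Let $p^*$ be a minimizer of $q$, and put $\rho=\max_{-B<t\le0}\|p(t)-p^*\|$.*

*Then $p(t)$ converges to a minimizer of $q$, the flows converge to the solution of* (6.1), *and*

$$\|Ef(t)-s\|\le\frac{C''L\rho}t,\qquad q(p(t))-q^*\le\frac{C''L\rho^2}t,\qquad\forall t\ge1,$$

*where $C''$ depends only on $E$, $B$, and $\gamma$.*

*Proof.* By Lemma 6.1 and the trapping property, $\|p(t)-p^*\|\le\sqrt n\,\chi\rho$ for all $t$. Also $m(0)\le2B\rho$. Proposition 3.1(c) gives the two estimates and shows that $m(t)\to0$.

Let $\bar p$ be a limit point of the run. It is a minimizer, and every neighborhood of it contains $B$ consecutive iterates. Applying Lemma 6.1 at $\bar p$ with arbitrarily small radii gives $p(t)\to\bar p$. The flows converge by continuity. $\square$

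Convergence, without a rate, also holds for merely strictly convex costs. The next result extends the network flow theorem of [14] from gains $\pm1$ to arbitrary gains.

PROPOSITION 6.2. *Let Assumptions* A *and* D *hold, and let $0<\beta<1$. Let $h_i(p)$ be the value nearest to $p_i$ that minimizes $q$ along the $i$th coordinate. Then the iteration with updates*

$$p_i(t+1)=(1-\beta)p_i(t)+\beta h_i(y^i(t)),\qquad t\in\mathcal T_i,$$

*converges to a minimizer of $q$.*

*Proof.* Every point lies in a box without leaky faces. So $\nabla_iq$ has a zero on every line parallel to the $i$th axis, and $h_i$ is well defined.

Let $\Lambda$ bound the absolute ratios of nonzero entries in the same column of $E$. A change of at most $\delta$ in the coordinates $j\ne i$ can be outweighed, in every term of $\nabla_iq$, by a change of $\Lambda\delta$ in $p_i$. The interval of zeros therefore moves by at most $\Lambda\delta$, and $h_i$ is continuous.

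Every nonzero step stops short of the nearest zero of $\nabla_iq$. Hence Lemma 2.1 and the trapping property remain valid, and $p(t)$ is bounded.

Consider the pointwise limits of the shifted sequences $p(t_k+\cdot)$ with $t_k\to\infty$. They form a nonempty compact shift-invariant set of two-sided sequences, all of which obey the iteration. By Zorn's lemma, this set contains a minimal nonempty closed invariant subset $Z$. Let $Q$ be the smallest box containing all values of all members of $Z$.

Suppose that side $i$ of $Q$ is proper. Some member of $Z$ has $p_i(0)=u_i$. It cannot have $p_i(t)=u_i$ for all $t\le0$, since the limits of its backward shifts would then form a smaller closed invariant set, on which $p_i\equiv u_i$. So it reaches $u_i$ by an upward step, and $Q_i^+$ is leaky. Likewise $Q_i^-$ is leaky.

Assumption C now forces $Q$ to be a single point. That point is a minimizer, because no update moves it. Every neighborhood of it contains $B$ consecutive iterates, and Lemma 6.1 gives convergence. $\square$

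The restriction on the columns of $E$ cannot be weakened.

PROPOSITION 6.3. *Suppose that some column of $E$ has at least three nonzero entries. Then there are strongly convex quadratic costs $\phi_k$, with $s=0$, for which the following holds. For every sufficiently small constant stepsize, the dual gradient method fails to drive $q$ to its minimum for some bounded delays and initial values.*

*Proof.* Let $e$ be such a column, with $e_1e_2e_3\ne0$. Give it the cost $f^2/2$, and give all other columns the cost $f^2/(2\delta)$. Then $q$ is a nonnegative quadratic form that tends to $(e^Tp)^2/2$ as $\delta\downarrow0$.

Let $Q$ have sides $[-1/|e_i|,1/|e_i|]$ for $i=1,2,3$, and sides $\{0\}$ otherwise. For small $\delta$,

$$\Delta_i(Q)=-2|e_i|+O(\delta)<0,\qquad i=1,2,3.$$

Normalize $q$ and follow the proof of Proposition 4.1, using only boxes centered at the origin. Since $\nabla q$ is odd, we may take $b=0$ in that proof. $\square$

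## 7. Conclusion and extensions

For smooth convex costs, convergence of under-relaxed coordinate steps under all delay bounds and all linear perturbations forces a descent inequality whose constant is independent of the cost. The synchronous orders of convergence follow from that inequality. Among separable, strongly convex problems with linear equality constraints, networks with gains are exactly those for which this holds for all arc costs.

Several questions are not settled here. The compactness proof gives no upper bound on $C(n,B,\gamma)$. We have not treated box constraints on $x$, or processors that update a whole vector in one step. Finally, we have proved that the iterates themselves converge under the hypothesis of Proposition 3.1(d) and for networks with gains. We do not know whether Assumption C and the existence of a minimizer always suffice for this.
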